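\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\eps}{\epsilon}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}
\title{An Elementary Proof of Asymptotic Normality for Smoothed Least Squares in a Broken Plane Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hahn, Banerjee and Sen fit the maximum of two affine functions by applying least squares to a smooth approximation of it. Their main theorem states that the estimator is $\sqrt n$-consistent and asymptotically normal when the smoothing parameter is $o(n^{-1/2})$. We give a short, self-contained proof, making explicit the identifiability and existence conditions that the statement presupposes. A single Chebyshev-type inequality, proved in a paragraph, reduces the problem to linear regression, and completing a square gives the rate and the limit law together. No entropy bound, chaining, peeling or weak convergence of processes is used, either directly or through a citation. The same proof covers the squared error prox function and the unsmoothed estimator.
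\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)\in\R^d\times\R$ with
\[
Y=g_{\theta_0}(X)+\eps,\qquad \E(\eps\mid X)=0,\qquad \sigma^2:=\E\eps^2<\infty .
\]
The regression function is a \emph{broken plane},
\[
g_\theta(x)=\max\{a^\top z,\ b^\top z\},\qquad z=(x,1),\qquad \theta=(a,b)\in\R^{2d+2}.
\]
To make gradient methods available, \citet{HBS} replace it by
\begin{equation}\label{eq:entropy}
g^\mu_\theta(x)=\mu\log\Big(\tfrac12e^{a^\top z/\mu}+\tfrac12e^{b^\top z/\mu}\Big),\qquad\mu>0 .
\end{equation}
Their least squares estimator (LSE) $\hat\theta_n$ is a measurable minimizer, over a compact set $\Theta$, of
\begin{equation}\label{eq:S}
S_n(\theta)=\sum_{i=1}^n\big(Y_i-g^{\mu_n}_\theta(X_i)\big)^2 .
\end{equation}
Their main result (Theorem 6 there) is that, for $\mu_n=o(n^{-1/2})$, the estimator is $\sqrt n$-consistent and asymptotically normal with covariance matrix $V^{-1}WV^{-1}$. Here
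\begin{equation}\label{eq:VW}
V=2\,\E[\dot g_{\theta_0}(X)\dot g_{\theta_0}(X)^\top],\qquad
W=4\,\E[\eps^2\dot g_{\theta_0}(X)\dot g_{\theta_0}(X)^\top],
\end{equation}
and $\dot g_{\theta_0}(x)$ is the gradient of $\theta\mapsto g_\theta(x)$ at $\theta_0$. The purpose of this article is to prove that result by elementary means.

The result takes for granted that $\theta_0$ is identifiable and that $V^{-1}WV^{-1}$ is defined. Two examples show that neither follows from its printed hypotheses (Assumptions~\ref{as:1}--\ref{as:3} below), so any proof has to assume them in some form.

\begin{example}\label{ex:ident}
The parameters $(a_0,b_0)$ and $(b_0,a_0)$ generate the same data. If they are distinct and both interior to $\Theta$, no estimator is consistent at both. Nor are labels the only obstacle: for $X$ uniform on $[1,2]$, the data cannot distinguish $\max\{x,0\}$ from $\max\{x,-1\}$.
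\end{example}

\begin{example}\label{ex:moments}
Let $d=1$, let $X$ have a symmetric density with $\E X^2<\infty=\E X^4$, and let $Y=|X|+\eps$, where $\eps=\pm X$ with an independent fair sign. The printed moment conditions hold, but $W$ is infinite. Even the rate fails. At an interior minimizer, the first order conditions for the two slopes add up to $\sum_iX_i(Y_i-g^{\mu_n}_{\hat\theta_n}(X_i))=0$, whence
\[
\Big|\frac1{\sqrt n}\sum_{i=1}^n\eps_iX_i\Big|\le\sqrt n\,\big(\|\hat\theta_n-\theta_0\|+\mu_n\big)\cdot\frac1n\sum_{i=1}^n(1+X_i^2).
\]
So $\sqrt n$-consistency would make the left side bounded in probability. For i.i.d.\ summands this forces a finite second moment \citep[Section 10.1]{LT}, whereas $\E(\eps X)^2=\infty$.
\end{example}

Our contribution has three parts.
\begin{enumerate}
\item The proof is short and self-contained. Its tools are the law of large numbers, the central limit theorem in $\R^{2d+2}$, monotone and dominated convergence, and the inequalities of Jensen and Markov. The observation behind it is that the error in linearizing $g^\mu_\theta(x)$ depends on $\theta$ only through the scalar $(a-b)^\top z$, with a slope that tends to zero. A comparison with linear functions (Lemma~\ref{lem:cheb}) then bounds its contribution at all scales at once, so no preliminary rate of convergence is needed.

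\item We need second moments only: those of $\eps$, $X$ and $\eps X$. The argument in \citet{HBS} uses a square integrable Lipschitz constant for the squared loss, which requires $\E\|X\|^4<\infty$.

\item Both prox functions of \citet{HBS}, as well as the case $\mu_n=0$, are handled at the same time. The three estimators differ by $o_P(n^{-1/2})$.
\end{enumerate}

Limit theory for unsmoothed segmented regression is due to \citet{Feder} and \citet{vdG}. Smoothing near the change point was proposed by \citet{TZ} and analyzed for the broken stick by \citet{Das}. More recently, \citet{KL} obtained finite-sample error bounds for a gradient algorithm with several planes under sub-Gaussian assumptions.

The only earlier argument we know for the present theorem is that of \citet{HBS}. It combines entropy calculations with four theorems from \citet{VW}: on consistency, on rates, on Donsker classes changing with $n$, and on convergence of the argmax. One might hope to quote instead the standard theorem on Lipschitz criteria \citep[Theorem 5.23]{vdV}, which itself rests on bracketing entropy and peeling. This would require $\hat\theta_n$ to minimize the \emph{unsmoothed} sum of squares up to $o_P(1)$, while the uniform bound on $g^\mu_\theta-g_\theta$ only gives $O_P(n\mu_n)=o_P(\sqrt n)$. The obstacle is the term $\sum_i\eps_i(g^{\mu_n}_\theta-g_\theta)(X_i)$, which is also left out where \citet{HBS} compare the two criteria. Below, one inequality deals with both the smoothing and the kink.

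The ingredients are known, and only their use for this theorem is ours. The consistency argument is that of \citet{Wald}. The comparison step in Lemma~\ref{lem:cheb} is the contraction principle of \citet{LT}, with the statement and proof given by \citet{MZ}. Subtracting a quadratic in place of localizing, and evaluating the resulting supremum for a linear class, follows \citet{LRS}; see also \citet{LR}. Completing the square in an expansion with remainder $o_P(1)(1+\|h\|^2)$ follows \citet{Pollard}.

Section~\ref{sec:smooth} records the two properties of the smoothing that we use. Section~\ref{sec:results} states the theorem and discusses its hypotheses. The appendix contains the proof.

\section{Smoothing a broken plane}
\label{sec:smooth}
Norms are Euclidean, and $t_+=\max\{t,0\}$. Put $v=v(x)=(z,-z)$, so that $v^\top\theta=(a-b)^\top z$ and $g_\theta(x)=b^\top z+(v^\top\theta)_+$. This function is $\|z\|$-Lipschitz in $\theta$, being a maximum of two such functions. It is differentiable at $\theta_0$ exactly when $v^\top\theta_0\ne0$, and then
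\begin{equation}\label{eq:gdot}
\dot g_{\theta_0}(x)=(0,z)+\I(v^\top\theta_0>0)\,v,\qquad \|\dot g_{\theta_0}(x)\|^2=\|z\|^2=\tfrac12\|v\|^2 .
\end{equation}
Smoothing $g_\theta$ therefore amounts to smoothing $t_+$. We allow any family
\[
g^\mu_\theta(x)=b^\top z+\psi_\mu(v^\top\theta),\qquad \mu\ge0,
\]
with the following properties.
\begin{itemize}
\item[(i)] $|\psi_\mu(t)-t_+|\le\mu$ for all $t$.
\item[(ii)] $\psi_\mu$ is an indefinite integral of a nondecreasing function $w_\mu:\R\to[0,1]$, and for each $t_0\ne0$ we have $w_\mu(t)\to\I(t_0>0)$ as $(t,\mu)\to(t_0,0)$.
\end{itemize}
The value $\mu=0$ means no smoothing: $\psi_0(t)=t_+$ and $w_0(t)=\I(t>0)$. For the two instances of \citet{Nesterov} smoothing used by \citet{HBS}, both properties can be read off from explicit formulas.
\begin{itemize}
\item \textbf{Entropy prox function.} This gives \eqref{eq:entropy}. Here $\psi_\mu(t)=\mu\log\{(1+e^{t/\mu})/2\}$ and $w_\mu(t)=1/(1+e^{-t/\mu})$. The error in (i) is at most $\mu\log2$.
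\item \textbf{Squared error prox function.} Here $\psi_\mu(t)=\max_{0\le s\le1}\{st-\mu(s-\frac12)^2\}$, and $w_\mu(t)$ is the point of $[0,1]$ nearest to $\frac12+\frac t{2\mu}$. The error in (i) is at most $\mu/4$.
\end{itemize}

\section{Statistical properties of the LSE: rate and limit law}
\label{sec:results}

\subsection{The main result}
From now on $\hat\theta_n$ minimizes \eqref{eq:S} over $\Theta$, for any family satisfying (i) and (ii). The first three assumptions are those of \citet{HBS}, except that we permit $\mu_n=0$ and omit their condition that the planes be distinct, which the proof does not call on.

\begin{assumption}[Moments]\label{as:1}
$\E\|X\|$, $\E[|Y|\,\|X\|]$ and $\E Y^2$ are finite, and no hyperplane contains $X$ almost surely.
\end{assumption}

\begin{assumption}[Parameter set]\label{as:2}
The set $\Theta\subset\R^{2d+2}$ is compact and has $\theta_0=(a_0,b_0)$ as an interior point.
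\end{assumption}

\begin{assumption}[Amount of smoothing]\label{as:3}
The constants $\mu_n\ge0$ satisfy $\sqrt n\,\mu_n\to0$.
\end{assumption}

The fourth spells out what their statement presupposes. Let
\[
\Theta_0=\{\theta\in\Theta: g_\theta(X)=g_{\theta_0}(X)\text{ a.s.}\}.
\]

\begin{assumption}[The problem is well posed]\label{as:4}
(a) The parameter is identifiable: $\Theta_0=\{\theta_0\}$.
(b) The matrix $V^{-1}WV^{-1}$ is defined: $\dot g_{\theta_0}(X)$ exists a.s., the matrices in \eqref{eq:VW} are finite, and $V$ is invertible.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:4} hold.
\begin{enumerate}
\item $\hat\theta_n\to\theta_0$ almost surely, and $\hat\theta_n-\theta_0=O_P(n^{-1/2})$.
\item The estimator has the expansion
\begin{equation}\label{eq:linear}
\sqrt n(\hat\theta_n-\theta_0)=\frac{2V^{-1}}{\sqrt n}\sum_{i=1}^n\eps_i\,\dot g_{\theta_0}(X_i)+o_P(1),
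\end{equation}
and $\sqrt n(\hat\theta_n-\theta_0)\stackrel d\to N_{2d+2}(0,V^{-1}WV^{-1})$. If $\eps$ and $X$ are independent, then $W=2\sigma^2V$.
\end{enumerate}
\end{theorem}

The leading term in \eqref{eq:linear} involves neither $\psi_\mu$ nor $\mu_n$. Hence the smoothed and unsmoothed estimators differ by $o_P(n^{-1/2})$.

\subsection{The role of Assumption~\ref{as:4}}
No valid case of the original theorem is lost through Assumption~\ref{as:4}. Without (b), its conclusion has no meaning. Part (a) is used only to obtain consistency: by Theorem~\ref{thm:local} below, the rate and the limit law hold whenever $\hat\theta_n$ is consistent at all.

If $\Theta_0=\{(a_0,b_0),(b_0,a_0)\}$, then Theorem~\ref{thm:main} holds, for either prox function, once the two fitted planes are listed in the order closer to $\theta_0$. Indeed, reordering leaves $S_n$ unchanged, and the reordered estimator is strongly consistent by Lemma~\ref{lem:wald}, so Theorem~\ref{thm:local} applies to it.

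For a concrete sufficient condition, suppose that $\E[(1+\eps^2)\|X\|^2]<\infty$, that every hyperplane has probability zero, and that each true plane is strictly the larger one with positive probability. A nonzero affine function of $X$ is then a.s.\ nonzero, which gives (b) by \eqref{eq:gdot}. For the same reason, $(a,b)\in\Theta_0$ forces $a_0\in\{a,b\}$ and $b_0\in\{a,b\}$, so (a) holds up to the order of the planes.

\appendix
\section{Proofs of Section~\ref{sec:results}}
We first prove consistency and then the expansion \eqref{eq:linear}. The one auxiliary inequality is proved in Section~\ref{sec:add}.

\begin{lemma}\label{lem:wald}
Under Assumptions~\ref{as:2} and \ref{as:3}, $\operatorname{dist}(\hat\theta_n,\Theta_0)\to0$ almost surely.
\end{lemma}

\begin{proof}
By (i), the residuals at $\theta_0$ are within $\mu_n$ of the $\eps_i$, so $S_n(\theta_0)/n\to\sigma^2$ a.s. Fix $\theta\in\Theta\setminus\Theta_0$ and put
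\[
f_\rho=\big(|Y-g_\theta(X)|-2\rho\|(X,1)\|\big)_+^2 .
\]
As $\rho\downarrow0$, the mean $\E f_\rho$ increases to $\sigma^2+\E(g_\theta(X)-g_{\theta_0}(X))^2\in(\sigma^2,\infty]$. Choose $\rho>0$ with $\E f_\rho>\sigma^2$. If $\|\theta'-\theta\|<\rho$ and $\mu_n\le\rho$, then $(Y-g^{\mu_n}_{\theta'}(X))^2\ge f_\rho$ by (i) and the Lipschitz property of $g_\theta$. The strong law thus gives
\[
\liminf_{n\to\infty}\ \inf_{\|\theta'-\theta\|<\rho}S_n(\theta')/n>\sigma^2\quad\text{a.s.},
\]
so a.s.\ $\hat\theta_n$ eventually stays outside this ball. For each $\eta>0$, finitely many such balls cover the compact set $\{\theta\in\Theta:\operatorname{dist}(\theta,\Theta_0)\ge\eta\}$.
\end{proof}

\begin{theorem}\label{thm:local}
Let Assumptions~\ref{as:2}, \ref{as:3} and \ref{as:4}(b) hold. Then \eqref{eq:linear} holds for any uniformly bounded estimators $\hat\theta_n$ such that $S_n(\hat\theta_n)\le\min_\Theta S_n$ and $\hat\theta_n\to\theta_0$ in probability.
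\end{theorem}

\begin{proof}
Put $\delta_n=n^{-1/4}+(\E\|\hat\theta_n-\theta_0\|)^{1/2}$, which tends to zero by bounded convergence, and let $T_n=\{h:\|h\|\le\sqrt n\,\delta_n\}$. By Markov's inequality, $\hat h=\sqrt n(\hat\theta_n-\theta_0)$ lies in $T_n$ with probability at least $1-\delta_n$.

Let $\beps=(\eps_1,\ldots,\eps_n)$, let $G$ be the matrix with rows $n^{-1/2}\dot g_{\theta_0}(X_i)^\top$, and let $H=V/2$. By the law of large numbers and the central limit theorem,
\begin{equation}\label{eq:clt}
G^\top G\to H\quad\text{a.s.},\qquad G^\top\beps\stackrel d\to N(0,W/4).
\end{equation}
We must show that $\hat h-h^*=o_P(1)$, where $h^*=H^{-1}G^\top\beps=O_P(1)$.

\medskip\noindent
\textbf{Linearizing the fit.} Define $r(h)\in\R^n$ by
\[
g^{\mu_n}_{\theta_0+h/\sqrt n}(X_i)=g^{\mu_n}_{\theta_0}(X_i)+(Gh)_i+r_i(h).
\]
With $v_i=v(X_i)$ and $t_i=v_i^\top\theta_0$, formula \eqref{eq:gdot} and (ii) give
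\[
r_i(h)=\int_{t_i}^{t_i+v_i^\top h/\sqrt n}\big\{w_{\mu_n}(t)-\I(t_i>0)\big\}\,dt .
\]
Hence $r_i(0)=0$ and, for $h,h'\in T_n$,
\begin{equation}\label{eq:lip}
|r_i(h)-r_i(h')|\le|u_i^\top(h-h')|,\qquad u_i:=n^{-1/2}L_n(X_i)\,v_i,
\end{equation}
where
\[
L_n(x)=\sup\big\{|w_{\mu_n}(t)-\I(v^\top\theta_0>0)|:\ |t-v^\top\theta_0|\le\delta_n\|v\|\big\},\qquad v=v(x).
\]
By (ii), $L_n\le1$, and $L_n(X)\to0$ a.s.\ because $v(X)^\top\theta_0\ne0$ a.s. Also $(1+\eps^2)\|v(X)\|^2$ is integrable, by \eqref{eq:gdot} and the finiteness of $V$ and $W$. Dominated convergence yields
\[
\tau_n:=\E\sum_{i=1}^n(1+\eps_i^2)\|u_i\|^2=\E\big[(1+\eps^2)L_n(X)^2\|v(X)\|^2\big]\to0 .
\]
This has two consequences:
\begin{equation}\label{eq:small}
\sup_{h\in T_n\setminus\{0\}}\frac{\|r(h)\|}{\|h\|}=o_P(1),\qquad
\sup_{h\in T_n}\frac{|\beps^\top r(h)|}{1+\|h\|^2}=o_P(1).
\end{equation}
The first holds because $\|r(h)\|^2\le\|h\|^2\sum_i\|u_i\|^2$ by \eqref{eq:lip}. For the second, apply Lemma~\ref{lem:cheb} conditionally on $X_1,\ldots,X_n$ and take expectations: the supremum exceeds any $\lambda>0$ with probability at most $\tau_n/\lambda^2$.

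\medskip\noindent
\textbf{Completing the square.} Let $e_i=g_{\theta_0}(X_i)-g^{\mu_n}_{\theta_0}(X_i)$, so that $\|e\|\le\sqrt n\,\mu_n\to0$ by (i). Since $S_n(\theta_0+h/\sqrt n)=\|\beps+e-Gh-r(h)\|^2$ and $G^\top\beps=Hh^*$, we have
\begin{equation}\label{eq:quad}
S_n(\theta_0+h/\sqrt n)-S_n(\theta_0)=(h-h^*)^\top H(h-h^*)-h^{*\top}Hh^*+R_n(h),
\end{equation}
where, writing $r=r(h)$,
\[
R_n(h)=h^\top(G^\top G-H)h+(2Gh+r)^\top r-2e^\top(Gh+r)-2\beps^\top r .
\]
By \eqref{eq:clt}, $G$ has operator norm $O_P(1)$. So by \eqref{eq:clt}, \eqref{eq:small} and the Cauchy--Schwarz inequality, uniformly on $T_n$, the first two terms are $o_P(1)\|h\|^2$, the third is $o_P(1)\|h\|$, and the last is $o_P(1)(1+\|h\|^2)$. That is,
\[
\eta_n:=\sup_{h\in T_n}\frac{|R_n(h)|}{1+\|h\|^2}=o_P(1).
\]
For large $n$ we have $\theta_0+T_n/\sqrt n\subset\Theta$. As the radius of $T_n$ is at least $n^{1/4}$, both $\hat h$ and $h^*$ lie in $T_n$ with probability tending to one. On that event \eqref{eq:quad} is no larger at $\hat h$ than at $h^*$. With $\kappa>0$ the least eigenvalue of $H$, this gives
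\[
\kappa\|\hat h-h^*\|^2\le R_n(h^*)-R_n(\hat h)\le\eta_n\big(2+3\|h^*\|^2+2\|\hat h-h^*\|^2\big).
\]
Thus $(\kappa-2\eta_n)\|\hat h-h^*\|^2\le\eta_n(2+3\|h^*\|^2)=o_P(1)$, and $\hat h-h^*=o_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:wald} and Assumption~\ref{as:4}(a) give $\hat\theta_n\to\theta_0$ a.s., so Theorem~\ref{thm:local} gives \eqref{eq:linear}. By \eqref{eq:clt}, the limit is centered normal with covariance $(2V^{-1})(W/4)(2V^{-1})=V^{-1}WV^{-1}$. This implies the rate. Under independence, $\E\eps^2$ factors out of $W$ in \eqref{eq:VW}, leaving $W=2\sigma^2V$.
\end{proof}

\subsection{An additional lemma}
\label{sec:add}

\begin{lemma}\label{lem:cheb}
Let $\eps_1,\ldots,\eps_n$ be independent, with mean zero and finite variances. Let $T\subset\R^p$ be compact with $0\in T$. Suppose that the nonrandom functions $r_i:T\to\R$ and vectors $u_i\in\R^p$ satisfy
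\[
r_i(0)=0,\qquad |r_i(h)-r_i(h')|\le|u_i^\top(h-h')|\quad\text{for all }h,h'\in T .
\]
Put $s^2=\sum_i\|u_i\|^2\,\E\eps_i^2$. Then, for every $\lambda>0$,
\[
\P\bigg(\sup_{h\in T}\frac{|\sum_i\eps_ir_i(h)|}{1+\|h\|^2}>\lambda\bigg)\le\frac{s^2}{\lambda^2}.
\]
\end{lemma}

\begin{proof}
Let $U=\sup_{h\in T}\{\sum_i\eps_ir_i(h)-\lambda\|h\|^2\}$, and note that $U\ge0$ by taking $h=0$. It suffices to show that $\E U\le s^2/(2\lambda)$. Markov's inequality then gives $\P(U>\lambda)\le s^2/(2\lambda^2)$, and we add the same bound for the functions $-r_i$.

Let $\xi_i=\eps_i-\eps_i'$, where $(\eps_i')$ is an independent copy of $(\eps_i)$. For continuous functions $f_1,\ldots,f_n$ on $T$, put
\[
\Phi(f_1,\ldots,f_n)=\E\sup_{h\in T}\Big\{\sum_i\xi_if_i(h)-\lambda\|h\|^2\Big\}.
\]
Jensen's inequality in $(\eps_i')$ gives $\E U\le\Phi(r_1,\ldots,r_n)$. Fix $j$ and let $A(h)=\sum_{i\ne j}\xi_if_i(h)-\lambda\|h\|^2$. Since $\xi_j$ is symmetric and independent of $A$,
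\begin{align*}
2\Phi(f_1,\ldots,f_n)&=\E\sup_h\{A(h)+\xi_jf_j(h)\}+\E\sup_{h'}\{A(h')-\xi_jf_j(h')\}\\
&=\E\sup_{h,h'}\big\{A(h)+A(h')+|\xi_j|\,|f_j(h)-f_j(h')|\big\},
\end{align*}
where the absolute values may be inserted because $h$ and $h'$ can be exchanged. Hence $\Phi$ does not decrease when its $j$th argument is changed from $r_j$ to $h\mapsto u_j^\top h$. Making this change for $j=1,\ldots,n$ in turn, we obtain
\[
\E U\le\E\sup_{h\in\R^p}\Big\{h^\top\sum_i\xi_iu_i-\lambda\|h\|^2\Big\}
=\frac1{4\lambda}\,\E\Big\|\sum_i\xi_iu_i\Big\|^2=\frac{s^2}{2\lambda}.\qedhere
\]
\end{proof}

\end{document}
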